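\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\MM}{\boldsymbol{M}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\AT}{\bA^{\intercal}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bellstar}{\boldsymbol{\ell}^*}
\newcommand{\xstar}{\boldsymbol{x}^*}
\newcommand{\xbar}{\bar{\boldsymbol{x}}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Nopt}{\mathcal{N}_{opt}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
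\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for the Control of\\ Unknown Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a manager who wants the Nash equilibrium (NE) of an unknown strongly monotone game to satisfy linear constraints. The manager adjusts prices in proportion to the observed violation, while the players run noisy projected gradient ascent. Chandak, Bistritz and Bambos showed that this scheme converges with probability 1, and that the mean square violation of its last iterate decays at a rate of near-$O(t^{-1/4})$. We give a short proof of both results, based on two recursions. The first is a standard estimate showing that the players track the NE, however large the prices are. The second is deterministic, and compares the current violation with the average of the past violations. Neither refers to an optimal price, and the proof uses no multiplier theorem, no a priori bound on the prices, no non-expansive mapping and no ODE limit. It also shows that the rate holds whenever the constraints are feasible, even if Slater's condition fails.
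\end{abstract}

\section{Introduction}
When many users share a power grid or a communication network, their separate decisions can settle at a Nash equilibrium (NE) that overloads some resources. The network manager can move the NE by charging prices, but rarely knows enough about the users to compute the right ones. A natural remedy is to learn the prices, raising each one while its resource is above the target load and lowering it otherwise.

Chandak, Bistritz and Bambos \cite{CBB} analyzed this rule for strongly monotone games with linear target constraints, where the players learn from noisy gradients while the prices change. They proved that the constraints are met in the limit with probability 1, and that the mean square violation decays at a rate of near-$O(t^{-1/4})$. The difficulty comes from the compact action sets. A player at the boundary may not react to a price change at all, so the price iteration is not a contraction.

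The known proofs fix an optimal price and study the distance of the iterates from it. In this paper, we prove the same theorems without this distance. We use the fact that the price $\balpha_t$ is a weighted sum of the past violations. Let $S_t$ be the total weight, and let $\pp_t$ be the violation at the NE of the current price. We follow the single vector
$$\zz_t=S_t\pp_t-\balpha_t .$$
Up to the players' tracking error, $\zz_t$ moves only when the NE moves, and the equilibrium condition then gives $\|\zz_t\|^2=O(S_t)$. Expanding the square yields $\|\pp_t\|^2=O(1/S_t)$. This bound concerns the last iterate and holds on each sample path, with an integrable random constant. It therefore gives almost sure convergence and the mean square rate together.

\subsection{Related Work}
The closest work is \cite{CBB}, whose analysis has six lemmas. It obtains an optimal price from the Karush--Kuhn--Tucker conditions, and writes the price update as an inexact Krasnosel'ski\u{\i}--Mann (KM) iteration of a non-expansive mapping. It then bounds the prices through a coupled recursion for both time-scales, and feeds this bound back to control the tracking error. A weighted sum of residuals is bounded next, and a double summation transfers the bound to the last iterate. Almost sure convergence is a separate argument that relies on three results about limiting ODEs. Of these steps, we keep the monotonicity of the equilibrium map and the tracking estimate, and we prove both here.

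Chandak \cite{Chandak} extended this approach to general two time-scale iterations with a non-expansive slower mapping and noise in both time-scales. That proof has the same stages, with an additional averaged noise sequence and the Robbins--Siegmund theorem. Sarkar and Aggarwal \cite{SA} showed that the KM residual bound is sharp for a fixed stepsize schedule, and obtained faster rates for modified algorithms. For a single time-scale, Tamizholi, Chandak and Singh \cite{TCS} reached the last iterate by comparison with restarted noiseless trajectories. These works treat general non-expansive mappings and assume that a fixed point exists. Our argument is specific to games with compact action sets, and its rate does not require a fixed point.

Several of our ingredients are known. The tracking estimate combines the textbook analysis of the projection method \cite[Ch.~12]{FP} with the usual treatment of a drifting target (see, e.g., \cite{CDH}) and an induction in the style of Chung \cite{Chung}. Comparing consecutive iterates and completing a square is how the residual of an inexact KM iteration is shown to be nearly monotone in \cite{DY,CBB}; see also \cite{LFP}. Potentials that contain a time-weighted squared residual appear in \cite{DW,GTG}. Reading a price as an accumulated violation, and testing optimality against a feasible point, is the virtual queue argument for \emph{time-averaged} constraints \cite{Neely}. Bounding prices through a Slater point is also classical (see, e.g., \cite{NO}). To the best of our knowledge, the new step is the use of $\zz_t$ to obtain a pathwise last-iterate bound with no reference to an optimal price.

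\subsection{Outline and Notation}
Sections \ref{sec:problem} and \ref{sec:algorithm} recall the model, the algorithm and the two theorems of \cite{CBB}. Section \ref{sec:analysis} proves three lemmas, Section \ref{sec:conclusion} concludes, and the Appendix deduces the theorems from the lemmas. Applications and simulations can be found in \cite{CBB}.

Vectors and matrices are in bold, and $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. The Euclidean projection onto $\XX$ is $\Pi_\XX$. The constants $c_i,C,C',C''$ are deterministic and do not depend on $t$. We twice use Young's inequality in the form
\begin{equation}\label{young}
\|\uu+\vv\|^2\le(1+\theta)\|\uu\|^2+\frac{2}{\theta}\|\vv\|^2,\qquad 0<\theta\le1 .
\end{equation}

\section{Problem Formulation}\label{sec:problem}
There are $N$ players. Player $n$ picks $\xx_n$ from a non-empty, convex and compact set $\XX_n\subset\RR^d$, and $\xx\in\XX=\XX_1\times\dots\times\XX_N$ is the action profile. The utility of player $n$ is $r_n(\xx)-\langle\bbeta_n,\xx_n\rangle$, where the reward $r_n$ is continuously differentiable and $\bbeta=(\bbeta_1,\dots,\bbeta_N)$ is set by the manager. The gradient operator of the game is
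$$F(\xx)=\big(\nabla_{\xx_1}r_1(\xx),\dots,\nabla_{\xx_N}r_N(\xx)\big).$$

\begin{assumption}\label{a:mono}
For some $\mu>0$ and all $\xx,\yy\in\XX$, we have $\langle\yy-\xx,F(\yy)-F(\xx)\rangle\le-\mu\|\yy-\xx\|^2$.
\end{assumption}

\begin{assumption}\label{a:lip}
The operator $F$ is $L$-Lipschitz on $\XX$.
\end{assumption}

The players see only noisy gradients. Let $\xx_t$ and $\bbeta_t$ be the profile and the coefficients at time $t$, and let $\FF_t=\sigma(\xx_s,\bbeta_s: s\le t)$.

\begin{assumption}\label{a:noise}
The gradient observed at $\xx_t$ is $F(\xx_t)+\MM_{t+1}$, where $\EE[\MM_{t+1}\mid\FF_t]=0$ and $\EE[\|\MM_{t+1}\|^2\mid\FF_t]\le M_c$ for a constant $M_c$.
\end{assumption}

The manager's target is $\bA\xx=\bellstar$, with $\bA\in\RR^{K\times Nd}$ and $\bellstar\in\RR^K$. To reach it, the manager chooses a price vector $\balpha\in\RR^K$ and sets $\bbeta=\AT\balpha$. A profile $\yy\in\XX$ is a NE for $\balpha$ if no player gains by deviating alone. By Assumption \ref{a:mono}, each utility is concave in the player's own action, so this is equivalent to the variational inequality
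\begin{equation}\label{VI}
\langle F(\yy)-\AT\balpha,\ \xx-\yy\rangle\le0\qquad\text{for all }\xx\in\XX .
\end{equation}
A variational inequality with a continuous operator on a non-empty, convex and compact set has a solution \cite[Corollary 2.2.5]{FP}. The solution of \eqref{VI} is unique (see Lemma \ref{l:NE}), and we denote it by $\xstar(\balpha)$.

\section{Game Control Algorithm}\label{sec:algorithm}
The algorithm of \cite{CBB} starts from given $\xx_0\in\XX$ and $\balpha_0\in\RR^K$. At each turn, every player takes a projected gradient step and the manager adds a multiple of the violation to the prices:
\begin{align}
\xx_{t+1}&=\Pi_\XX\big(\xx_t+\eta_t(F(\xx_t)-\AT\balpha_t+\MM_{t+1})\big),\label{x-iter}\\
\balpha_{t+1}&=\balpha_t+\epsilon_t(\bA\xx_t-\bellstar).\label{a-iter}
\end{align}

\subsection{Performance Guarantees}
The set of optimal prices is $\Nopt=\{\balpha\mid\bA\xstar(\balpha)=\bellstar\}$. The last two assumptions are Slater's condition and a separation of the time-scales.

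\begin{assumption}\label{a:slater}
Some $\xbar$ in the interior of $\XX$ satisfies $\bA\xbar=\bellstar$.
\end{assumption}

\begin{assumption}\label{a:step}
We have $\eta_t=(t+T_1)^{-\eta}$ and $\epsilon_t=(t+T_2)^{-\epsilon}$, where $T_1,T_2>0$, both exponents lie in $(1/2,1)$, and $\epsilon_t^2/\eta_t^3\to0$ (that is, $2\epsilon>3\eta$).
\end{assumption}

It is also assumed in \cite{CBB} that $r_n$ is twice continuously differentiable, that $\boldsymbol{0}\in\XX_n\subset\RR^d_+$, and that $\XX$ is described by finitely many smooth convex inequalities. We do not need these conditions. The following are Theorems 1 and 2 of \cite{CBB}.

\begin{theorem}\label{t:as}
Let Assumptions 1--5 hold. Then $\Nopt$ is non-empty and, with probability 1,
$$\operatorname{dist}(\balpha_t,\Nopt)\to0,\qquad \|\xx_t-\xstar(\balpha_t)\|\to0,\qquad \bA\xx_t\to\bellstar .$$
\end{theorem}

\begin{theorem}\label{t:rate}
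Let Assumptions 1--5 hold. Then for some constant $C$ and every $t\ge1$,
$$\EE\big[\|\bA\xx_t-\bellstar\|^2\big]\le C\left(\eta_t+\frac1{t\epsilon_t}\right).$$
\end{theorem}

For any $0<\delta<1/4$, the choice $\eta=1/2+\delta/3$ and $\epsilon=3/4+\delta$ made in \cite{CBB} gives the rate $O(t^{-1/4+\delta})$.

\begin{remark}\label{r:feasible}
Our proof uses that $\xbar$ is interior only for the claims about $\Nopt$. Theorem \ref{t:rate} and the last two limits in Theorem \ref{t:as} hold as soon as some $\xbar\in\XX$ satisfies $\bA\xbar=\bellstar$. This covers games with no optimal price. For example, take one player with $\XX=\{(a,b)\mid a\ge0,\ a^2\le b\le1\}$, reward $a-(a^2+b^2)/2$ and target $b=0$. Only the origin is feasible. It is not a NE for any price $\alpha$, since \eqref{VI} would require $a-\alpha a^2\le0$ for all $a\in[0,1]$.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
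In this section, Assumptions 1--3 and 5 are in force and $\xbar$ is any point of $\XX$ with $\bA\xbar=\bellstar$. Let $D$ be the diameter of $\XX$ and let $G=\max_{\xx\in\XX}\|F(\xx)\|$. Note that $\|\bA\xx-\bellstar\|\le\|\bA\|D$ on $\XX$. We write
$$\yy_t=\xstar(\balpha_t),\qquad \ee_t=\xx_t-\yy_t,\qquad \pp_t=\bA\yy_t-\bellstar,\qquad S_t=\sum_{s=0}^{t-1}\epsilon_s\ \ge\ t\epsilon_t .$$
The observed violation is thus the violation at the NE plus a tracking term:
\begin{equation}\label{split}
\bA\xx_t-\bellstar=\pp_t+\bA\ee_t .
\end{equation}
We fix an integer $T_0\ge1$ such that, for all $t\ge T_0$,
\begin{gather}
\eta_t\le\min\{1,1/\mu\},\qquad \epsilon_t^2\le\eta_t^3,\qquad \eta_t-\eta_{t+1}\le\frac\mu2\eta_t^2,\label{T0a}\\
1\le S_t\le\frac{\eta_t}{\epsilon_t},\qquad \frac{2\mu S_t}{S_{t+1}}-\|\bA\|^2\epsilon_t\ge\mu .\label{T0b}
\end{gather}
Assumption \ref{a:step} makes this possible. Indeed, $\eta_t-\eta_{t+1}=O(t^{-1-\eta})=o(\eta_t^2)$. Also, $S_t$ is of order $t^{1-\epsilon}$, so $S_t\to\infty$ and $S_t/S_{t+1}\to1$. Finally, $\eta_t/\epsilon_t$ is of order $t^{\epsilon-\eta}$, and $\epsilon-\eta>1-\epsilon$ because $2\epsilon>3\eta>1+\eta$.

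We begin with two direct consequences of the equilibrium condition. The second also appears in \cite[Lemma 4]{CBB}.

\begin{lemma}\label{l:NE}
Let $\yy$ and $\yy'$ solve \eqref{VI} for $\balpha$ and $\balpha'$, respectively. Then
\begin{align}
\langle\balpha,\bA(\yy-\xx)\rangle&\le G\|\yy-\xx\|\qquad\text{for all }\xx\in\XX,\label{one}\\
\langle\balpha'-\balpha,\bA(\yy'-\yy)\rangle&\le-\mu\|\yy'-\yy\|^2 .\label{two}
\end{align}
In particular, the NE is unique and $\xstar(\cdot)$ is $(\|\bA\|/\mu)$-Lipschitz.
\end{lemma}

\begin{proof}
Condition \eqref{VI} reads $\langle\balpha,\bA(\yy-\xx)\rangle\le\langle F(\yy),\yy-\xx\rangle$, which gives \eqref{one}. Take $\xx=\yy'$ in this inequality, and add the same inequality with the two equilibria exchanged. This bounds the left side of \eqref{two} by $\langle F(\yy')-F(\yy),\yy'-\yy\rangle$, and Assumption \ref{a:mono} gives \eqref{two}. By Cauchy--Schwarz, \eqref{two} implies $\mu\|\yy'-\yy\|\le\|\bA\|\|\balpha'-\balpha\|$.
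\end{proof}

\subsection{Tracking the Equilibrium}
The next lemma is the only one that involves probability. We compare the players' step with a step taken from the NE itself. The prices cancel in this comparison, so we do not have to bound them.

\begin{lemma}\label{l:players}
For some constant $C'$, we have $\EE[\|\ee_t\|^2]\le C'\eta_t$ for all $t\ge T_0$. Moreover, $\ee_t\to0$ with probability 1, and
$$W=\sum_{t\ge T_0}\eta_t\|\ee_t\|^2$$
has finite expectation.
\end{lemma}

\begin{proof}
Let $t\ge T_0$. By \eqref{VI} and the characterization of the projection onto a convex set, $\yy_t=\Pi_\XX(\yy_t+\eta_t(F(\yy_t)-\AT\balpha_t))$. We subtract this from \eqref{x-iter}. Since $\Pi_\XX$ is $1$-Lipschitz and $\xx_t,\yy_t$ are $\FF_t$-measurable, Assumptions 1--3 give
\begin{align*}
\EE\big[\|\xx_{t+1}-\yy_t\|^2\mid\FF_t\big]
&\le\EE\big[\|\ee_t+\eta_t(F(\xx_t)-F(\yy_t)+\MM_{t+1})\|^2\mid\FF_t\big]\\
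&\le(1-2\mu\eta_t)\|\ee_t\|^2+(L^2D^2+M_c)\eta_t^2 .
\end{align*}
The prices move by at most $\|\bA\|D\epsilon_t$, so Lemma \ref{l:NE} gives $\|\yy_{t+1}-\yy_t\|^2\le c_1\epsilon_t^2\le c_1\eta_t^3$. Now apply \eqref{young} with $\theta=\mu\eta_t$ to $\ee_{t+1}=(\xx_{t+1}-\yy_t)+(\yy_t-\yy_{t+1})$. As $(1+\theta)(1-2\theta)\le1-\theta$, we obtain
\begin{equation}\label{rec-e}
\EE\big[\|\ee_{t+1}\|^2\mid\FF_t\big]\le(1-\mu\eta_t)\|\ee_t\|^2+c_2\eta_t^2 .
\end{equation}

Let $C'=\max\{D^2/\eta_{T_0},\,2c_2/\mu\}$. The bound $\EE[\|\ee_t\|^2]\le C'\eta_t$ holds at $T_0$. If it holds at $t$, then \eqref{rec-e} and \eqref{T0a} give $\EE[\|\ee_{t+1}\|^2]\le C'(\eta_t-\mu\eta_t^2/2)\le C'\eta_{t+1}$. So it holds for all $t\ge T_0$, and $\EE[W]\le C'\sum_t\eta_t^2<\infty$.

By \eqref{rec-e}, the sequence $\|\ee_t\|^2+c_2\sum_{s\ge t}\eta_s^2$ is a non-negative supermartingale, and every such sequence converges with probability 1 \cite[Theorem 4.2.12]{Durrett}. Its expectation tends to $0$, so its limit is $0$ by Fatou's lemma.
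\end{proof}

\subsection{Pathwise Bound on the Violation}
We now turn to the manager and to the vector $\zz_t=S_t\pp_t-\balpha_t$. By \eqref{a-iter}, $(\balpha_t-\balpha_0)/S_t$ is a weighted average of the past violations, so $\zz_t/S_t$ compares $\pp_t$ with this average. The next lemma is deterministic. It does not use \eqref{x-iter}, and it holds for any sequence of actions in $\XX$.

\begin{lemma}\label{l:manager}
For some constant $C''$, on every sample path and for all $t\ge T_0$,
$$\|\pp_t\|^2\le\frac{C''(1+W)}{S_t}.$$
\end{lemma}

\begin{proof}
Let $t\ge T_0$ and put $\vv_t=S_{t+1}(\yy_{t+1}-\yy_t)$. From $\balpha_{t+1}-\balpha_t=\epsilon_t(\pp_t+\bA\ee_t)$ and $S_{t+1}=S_t+\epsilon_t$, we get the two identities
\begin{align}
\zz_{t+1}&=\zz_t+\bA\vv_t-\epsilon_t\bA\ee_t,\label{z-step}\\
\zz_t&=\frac{S_t}{\epsilon_t}(\balpha_{t+1}-\balpha_t)-\balpha_t-S_t\bA\ee_t .\label{z-form}
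\end{align}
Take the inner product of \eqref{z-form} with $\bA\vv_t$. We bound the first term by \eqref{two}, the second by \eqref{one} with $\yy=\yy_t$ and $\xx=\yy_{t+1}$, and the third by Cauchy--Schwarz:
$$\langle\zz_t,\bA\vv_t\rangle\le-\frac{\mu S_t}{\epsilon_tS_{t+1}}\|\vv_t\|^2+H_t\|\vv_t\|,\qquad\text{where } H_t=G+\|\bA\|^2S_t\|\ee_t\| .$$
Hence
$$\|\zz_t+\bA\vv_t\|^2\stackrel{(a)}{\le}\|\zz_t\|^2+2H_t\|\vv_t\|-\frac{\mu}{\epsilon_t}\|\vv_t\|^2\stackrel{(b)}{\le}\|\zz_t\|^2+\frac{\epsilon_t}{\mu}H_t^2 ,$$
where (a) uses the last condition in \eqref{T0b} and (b) maximizes over $\|\vv_t\|$. Applying \eqref{young} with $\theta=\eta_t^2$ to \eqref{z-step}, we find
\begin{align}
\|\zz_{t+1}\|^2&\le(1+\eta_t^2)\|\zz_t\|^2+\frac{2\epsilon_t}{\mu}H_t^2+\frac{2\epsilon_t^2}{\eta_t^2}\|\bA\|^2\|\ee_t\|^2\nonumber\\
&\le(1+\eta_t^2)\|\zz_t\|^2+c_3\big(\epsilon_t+S_t\eta_t\|\ee_t\|^2\big).\label{rec-z}
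\end{align}
The second line holds because $H_t^2\le2G^2+2\|\bA\|^4S_t^2\|\ee_t\|^2$, and because both $\epsilon_tS_t^2$ and $\epsilon_t^2/\eta_t^2$ are at most $S_t\eta_t$ by \eqref{T0a} and \eqref{T0b}.

The product $\prod_s(1+\eta_s^2)$ is finite, $S_t$ is increasing and at least $1$, and $\|\zz_{T_0}\|\le\|\balpha_0\|+2\|\bA\|DS_{T_0}$. Iterating \eqref{rec-z} from $T_0$ therefore gives
$$\|\zz_t\|^2\le c_4S_t(1+W).$$
Finally, \eqref{one} with $\xx=\xbar$ gives $\langle\balpha_t,\pp_t\rangle\le GD$. Expanding $\|\zz_t\|^2$, we conclude that
$$S_t^2\|\pp_t\|^2\le\|\zz_t\|^2+2S_t\langle\balpha_t,\pp_t\rangle\le(c_4+2GD)\,S_t(1+W),$$
which is the claim with $C''=c_4+2GD$.
\end{proof}

Lemmas \ref{l:players} and \ref{l:manager} bound the two terms of \eqref{split}. The Appendix reads off both theorems from these bounds.

\section{Conclusion}\label{sec:conclusion}
We derived both guarantees of \cite{CBB} from the recursions \eqref{rec-e} and \eqref{rec-z}. The players track the NE because the prices move slowly, and their errors enter the manager's bound only through the random variable $W$. The existence of an optimal price and the boundedness of the prices, which earlier proofs had to establish first, come last here and play no part in the rate.

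The argument uses that $F$ is bounded on $\XX$ and that the manager measures the violation exactly. It would be interesting to know whether a similar vector can handle noisy measurements, or inequality constraints with projected prices.

\appendices
\section{Proofs from Section \ref{sec:algorithm}}

\subsection{Proof for Theorem \ref{t:as}}
By Lemma \ref{l:players}, with probability 1 we have $\ee_t\to0$ and $W<\infty$. Fix such a sample path. Lemma \ref{l:manager} gives $\pp_t\to0$, and then $\bA\xx_t\to\bellstar$ by \eqref{split}.

It remains to treat the prices. By Assumption \ref{a:slater}, $\XX$ contains a closed ball of some radius $\rho>0$ around $\xbar$. Applying \eqref{one} with $\xx=\xbar-\rho\uu$ and maximizing over unit vectors $\uu$ gives
$$\langle\balpha_t,\pp_t\rangle+\rho\|\AT\balpha_t\|\le GD .$$
The vector $\balpha_t-\balpha_0=\sum_{s<t}\epsilon_s\bA(\xx_s-\xbar)$ lies in the range of $\bA$, on which $\AT$ is injective. Therefore
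$$\|\balpha_t\|\le c_5\big(1+\|\AT\balpha_t\|\big)\le c_6\big(1+\|\balpha_t\|\|\pp_t\|\big).$$
Since $\pp_t\to0$, the sequence $\balpha_t$ is bounded. By the continuity of $\xstar(\cdot)$, each of its cluster points $\balpha$ satisfies $\bA\xstar(\balpha)=\bellstar$. Thus $\Nopt$ is non-empty and $\operatorname{dist}(\balpha_t,\Nopt)\to0$. \qed

\subsection{Proof for Theorem \ref{t:rate}}
For $t\ge T_0$, we combine \eqref{split}, Lemmas \ref{l:players} and \ref{l:manager}, and $S_t\ge t\epsilon_t$:
$$\EE\big[\|\bA\xx_t-\bellstar\|^2\big]\le2\|\bA\|^2\,\EE\big[\|\ee_t\|^2\big]+2\,\EE\big[\|\pp_t\|^2\big]\le2\|\bA\|^2C'\eta_t+\frac{2C''(1+\EE[W])}{t\epsilon_t}.$$
For the finitely many $t$ with $1\le t<T_0$, the left side is at most $\|\bA\|^2D^2$, so the bound holds after enlarging $C$. \qed

\end{document}
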